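# A sharp Mermin–Wagner law for weak noise in equivariant convolutional recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Goldstone mode carries a stored phase through the iterations of an equivariant network, but it also accumulates noise. We ask how far a convolutional recurrent network with $N$ channels can suppress this noise. We consider the linear response to weak noise around a spatially uniform, symmetry-breaking fixed point, and optimize all weights for a given depth $L$. For $O(k)$-equivariant radial layers whose fixed-point capsules do not span $\mathbb R^k$, the least possible noise gain has order $L^{1/(2N)}$ in one spatial dimension. In two dimensions it has the order of the $N$-fold iterated logarithm of $L$. With nonnegative weights the same laws hold with $N$ replaced by $1+\lfloor\log_2N\rfloor$. A lower bound of the same form holds for every smooth equivariant convolutional layer, with a constant independent of the weights. Finally, in one dimension we construct nonlinear networks, with weights of size $O(\log(1/\varepsilon))$, that hold a phase under small noise $\varepsilon$ for any prescribed power of $1/\varepsilon$ iterations. The number of channels depends only on that power.

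## 1 Motivation

Iqbal, Keller, Song, Miyato and Welling [1] propose spontaneous symmetry breaking as a mechanism for deep information propagation. If the layers of a network commute with a continuous group, a rotation of the hidden state is passed on exactly, so one component of the Jacobian cannot decay. They use this for long-term memory, and one of their models is a two-dimensional convolutional RNN with $3\times3$ kernels and 16 channels.

The same protection applies to errors, since nothing restores a state that has been pushed along the group orbit. A convolutional network can only dilute such errors over space. In physics, this dilution is too slow in one and two dimensions, which are the dimensions of sequences and images.

A network, however, has many channels, and its weights can be tuned to the depth at which it will be read. This suggests a question: *how much does each additional channel extend the reach of a Goldstone mode?* Averaging over channels would gain only a constant factor. We show that, for weak noise around a uniform state, each channel changes the exponent in one dimension and adds a logarithm to the iteration in two.

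### 1.1 The Mermin–Wagner effect in physics

Consider a phase field on $\mathbb Z^d$ that is kicked by independent noise at every step. Suppose the mode with wavenumber $q$ relaxes at rate $r(q)$. After $L$ steps, the variance at one site is proportional to

$$\int\frac{d^dq}{1/L+r(q)} .$$

Symmetry forces $r(0)=0$. For diffusion, $r(q)\sim|q|^2$, and the integral grows as $\sqrt L$ for $d=1$ and as $\log L$ for $d=2$. It stays bounded for $d\ge3$. This divergence is the spin-wave mechanism behind the Mermin–Wagner theorem [2]. Our task is to find the best profile $r(q)$ that finitely many channels can produce.

### 1.2 Prior work

The closest results concern linear systems. Bamieh et al. [3] proved diffusive variance laws for local translation-invariant consensus with bounded control effort. Tegling et al. [4] showed that a fixed dynamic controller using relative measurements does not improve them. Jiradilok and Mossel [5] showed that noisy scalar averaging on a grid allows local recovery exactly when $d\ge3$. We allow any number of channels and arbitrary weights tuned to $L$, and obtain matching upper and lower bounds. To our knowledge the dependence on the number of channels is new.

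Diffusion of a stored continuous variable in recurrent networks is studied in [6,7]. Nakano et al. [8] give analytical and numerical evidence for two-dimensional order under shear flow. Their velocity field is unbounded, so it is not a convolution of finite range.

Several ideas in our proofs have precedents. Adding a velocity label to accelerate mixing is the lifting of Markov chains [9,10]. Damping one variable through its transport coupling to another is the Shizuta–Kawashima mechanism [11]. Geometrically spaced scales appear in rational approximation of $|q|$ [12]. Causality bounds diffusion constants in [13,14], and our Lemma A.1 is a bound of this kind that is uniform over lattice kernels. Appendix A.3 adapts the nodal-domain argument of [15].

## 2 Model and theoretical description

We state the results here and give the proofs in Appendices A and B.

### 2.1 Equivariant convolutional layers

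Each site $x\in\mathbb Z^d$ carries a state $z_x\in\mathbb R^n$, on which a compact Lie group $G$ acts orthogonally. The network is

$$z_x^{l+1}=F\big((z^l_{x+y})_{|y|_\infty\le R}\big)+\varepsilon\,\xi_x^{l+1}. \tag{1}$$

Here $R\ge1$, the map $F$ is smooth and $G$-equivariant, and the $\xi_x^l$ are independent standard Gaussian vectors. There is no external input, as in the delay period of a memory task.

Our main example is the radial layer of [1], with $N$ channels:

$$z_x^{l+1}=\sum_{|y|_\infty\le R}W_y\,\phi(z^l_{x+y})+\varepsilon\,\xi_x^{l+1},\qquad \phi(z)_\alpha=\frac{\tanh|z_\alpha|}{|z_\alpha|}\,z_\alpha . \tag{2}$$

- **$O(k)$, $k\ge2$:** each capsule $z_\alpha$ lies in $\mathbb R^k$, and the $W_y$ are real $N\times N$ matrices.
- **$U(1)$:** each capsule lies in $\mathbb C$, and the $W_y$ may be complex. Real weights give the $O(2)$ layer.

A **vacuum** is a spatially constant fixed point $z^\star$ of the noiseless network whose $G$-orbit has dimension $g\ge1$. The stored information is the position of $z^\star$ on this orbit.

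### 2.2 The noise gain of a Goldstone mode

Let $A_y=\partial F/\partial z_{x+y}$ at the vacuum, and put $A(q)=\sum_yA_ye^{iq\cdot y}$. By equivariance, $A(0)$ fixes the tangent space of the orbit. These $g$ directions are the Goldstone modes, and they are the protected Jacobian components of [1].

Start from $z^0=z^\star$. The **noise gain** at depth $L$ is

$$V(L)=\mathbb E\left|\frac{\partial z^L_x}{\partial\varepsilon}\Big|_{\varepsilon=0}\right|^2=\sum_{l=0}^{L-1}\int_{[-\pi,\pi]^d}\|A(q)^l\|_F^2\,\frac{d^dq}{(2\pi)^d}, \tag{3}$$

where the second equality is Parseval's identity. Equivalently, $V(L)$ sums the squared Jacobians of one output site with respect to all noisy layers. The layer (2) is Lipschitz, so for it $V(L)=\lim_{\varepsilon\to0}\varepsilon^{-2}\mathbb E|z_x^L-z^\star|^2$.

Write $\log^{(m)}$ for the $m$-fold iterated logarithm, and define

$$\Phi_m(L)=\begin{cases}L^{1/(2m)},&d=1,\\ \log^{(m)}L,&d=2.\end{cases}$$

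**Theorem 1.** *Let $d\in\{1,2\}$. There are $c>0$ and $L_0$, depending only on $n,R,d$, such that every vacuum of every network (1) satisfies*

$$V(L)\ge c\,\Phi_{n-g+1}(L)\qquad\text{for all }L\ge L_0 .$$

The theorem assumes neither stability nor a bound on the weights. The next theorem gives the exact order for three classes of layers.

**Theorem 2.** *Let $d\in\{1,2\}$, and consider one of the following classes.*

| | Networks and vacua | $m$ |
|---|---|---|
| (a) | $O(k)$ layers (2), with a vacuum whose capsules do not span $\mathbb R^k$ | $N$ |
| (b) | The same, with all weights nonnegative | $1+\lfloor\log_2N\rfloor$ |
| (c) | All smooth $U(1)$-equivariant layers (1) on $\mathbb C^N$, with any vacuum | $2N$ |

*There are $c,C,L_0>0$, depending only on $N,k,R,d$, such that for $L\ge L_0$*

$$c\,\Phi_m(L)\le\inf V(L)\le C\,\Phi_m(L),$$

*where the infimum runs over the class. The upper bounds are achieved with $R=1$.*

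The condition in (a) holds when the capsules are collinear, and it is automatic when $k>N$. The radial $U(1)$ layer with complex weights lies between (a) and (c), so its optimal gain lies between $c\,\Phi_{2N}$ and $C\,\Phi_N$.

Read in reverse, the theorem gives the greatest depth at which the gain can be held below a large value $v$. In one dimension this depth has order $v^{2m}$. In two dimensions it is a tower of $m$ exponentials with $\Theta(v)$ at the top. Comparing (a) and (b), a purely excitatory network needs $2^{N-1}$ channels to match $N$ channels with signed weights.

### 2.3 A ladder of slow modes

**The cost of a gap.** Suppose no eigenvalue of $A(0)$ has its distance from $1$ in an interval $(a,b)$. A finite propagation speed then limits the damping of some slow mode to $O(a+|q|^2/b)$. This costs a gain of order $\sqrt{b/a}$ in one dimension and $b\log(b/a)$ in two.

A fixed network has such a gap between $1/L$ and a constant, so its gain is eventually at least diffusive. A network tuned to $L$ can use $m-1$ further eigenvalues to cut the range $[1/L,1]$ into $m$ pieces. Balancing their costs gives $\Phi_m$.

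**The optimal layer.** We arrange $m$ modes in a chain and couple neighbours by a spatial derivative. The first is the Goldstone mode, and the others have increasing damping rates $t_1\ll\dots\ll t_{m-1}$. Each rung efficiently absorbs noise at wavenumbers near its own damping rate.

In one dimension, such a ladder is also necessary. In class (a), perturbations along a direction orthogonal to all capsules evolve under the **transverse kernel**

$$A_y^\perp=W_y\Lambda,\qquad \Lambda=\operatorname{diag}\big(\tanh|z^\star_\alpha|/|z^\star_\alpha|\big), \tag{4}$$

where the ratio is $1$ for a zero capsule. The fixed-point equation says that $A^\perp(0)$ has eigenvalue $1$.

**Corollary 3.** *Let $d=1$ and fix $K$. If $L$ is large and a network in class (a) has $V(L)\le KL^{1/(2N)}$, then the other $N-1$ eigenvalues of $A^\perp(0)$ lie at distances of order $L^{-j/N}$ from $1$, for $j=1,\dots,N-1$. The constants and the threshold on $L$ depend only on $K,N,R$.*

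## 3 Results at finite noise

The gain takes $\varepsilon\to0$ at fixed depth. Extrapolating to $\varepsilon^2V(L)\sim1$ suggests that a diffusive one-dimensional network forgets its phase after $\varepsilon^{-4}$ iterations, and that a ladder lasts longer. This extrapolation is not a proof, since nonlinear terms could overwhelm the smallest damping rates. The following theorem, proved in Appendix C, shows that a ladder can survive them.

**Theorem 4.** *Fix $m\ge1$. For every sufficiently small $\varepsilon$ there is a $U(1)$ network (2) with $d=1$, $R=1$ and $N=m2^{m-1}$ that has the following properties. Its weights are nonnegative and sum to $\sigma=6m\log(1/\varepsilon)$ at each neuron. If all neurons start at $\sigma e^{i\vartheta}$, then for every site $x$, channel $\alpha$ and depth $l\le\varepsilon^{-3m/2}$,*

$$\mathbb P\Big(\big|\arg(e^{-i\vartheta}z^l_{x,\alpha})\big|>\varepsilon^{3/5}\Big)\le\varepsilon .$$

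Twelve channels already give depth $\varepsilon^{-9/2}$, which exceeds the diffusive scale.

## 4 Conclusion

For weak noise around a uniform vacuum, a convolutional recurrent network cannot avoid the Mermin–Wagner divergence in one or two dimensions. Its channels determine how long the divergence can be postponed. Symmetry supplies a neutral mode, and a ladder of nearly neutral modes removes the noise that this mode collects.

**Weight tying.** The lower bound needs the same weights at every iteration. To see this, allow two transverse channels with depth-dependent weights, and count layers backwards from the output. Let channel $a\in\{0,1\}$ shift by $a$ sites along the first axis, and average the channels at layers $1,2,4,\dots$.

The Jacobian is then the law of a walk whose displacement after $2^j-1$ steps is uniform on $2^j$ sites. Its largest entry after $l$ steps is $O(1/l)$, so $V(L)=O(\log L)$ for $d=1$. Adding a lazy random walk along a second axis improves this to $O(l^{-3/2})$, so $V(L)=O(1)$ for $d=2$.

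**Limitations.** Theorems 1 and 2 concern linear response around spatially constant states, with a fixed number of channels. For the radial layer with complex weights, we have not closed the gap between $\Phi_{2N}$ and $\Phi_N$. Theorem 4 is one-dimensional, and we do not claim that its exponent is optimal. We have not studied whether training finds these weights.

## References

[1] N. Iqbal, T. A. Keller, Y. Song, T. Miyato and M. Welling, "Spontaneous symmetry breaking and Goldstone modes for deep information propagation," arXiv:2605.14685.

[2] N. D. Mermin and H. Wagner, "Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models," *Phys. Rev. Lett.* 17 (1966).

[3] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control* 57 (2012).

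[4] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," *IEEE Trans. Automat. Control* 64 (2019).

[5] P. Jiradilok and E. Mossel, "Gaussian broadcast on grids," arXiv:2402.11990.

[6] Y. Burak and I. R. Fiete, "Fundamental limits on persistent activity in networks of noisy neurons," *PNAS* 109 (2012).

[7] H. H. Mo, "Symmetry, defects, and diffusion in continuous-memory recurrent networks," arXiv:2605.03338.

[8] H. Nakano, Y. Minami and S. Sasa, "Long-range phase order in two dimensions under shear flow," arXiv:2011.06256.

[9] P. Diaconis, S. Holmes and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.* 10 (2000).

[10] F. Chen, L. Lovász and I. Pak, "Lifting Markov chains to speed up mixing," *STOC* (1999).

[11] Y. Shizuta and S. Kawashima, "Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation," *Hokkaido Math. J.* 14 (1985).

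[12] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.* 11 (1964).

[13] T. Hartman, S. A. Hartnoll and R. Mahajan, "Upper bound on diffusivity," *Phys. Rev. Lett.* 119 (2017).

[14] M. P. Heller, A. Serantes, M. Spaliński and B. Withers, "Rigorous bounds on transport from causality," *Phys. Rev. Lett.* 130 (2023).

[15] M. Fiedler, "A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory," *Czechoslovak Math. J.* 25 (1975).

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, Chapter 8.

## Appendix A. Lower bounds on the noise gain

A *kernel* is a family of real square matrices $(A_y)_{|y|_\infty\le R}$ of size at most $n$. Its gain $V=V(L)\ge1$ is the right side of (3). We write $\rho(q)$ for the spectral radius of $A(q)$. Constants in this appendix depend only on $n,R,d$.

For $0<a<b\le1$, call $(a,b)$ a **gap** if $A(0)$ has an eigenvalue within distance $a$ of $1$, and none at a distance strictly between $a$ and $b$.

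### A.1 The cost of one gap

**Lemma A.1.** *There are $c,C_1>0$ with the following property. If $(a,b)$ is a gap with $1/L\le a\le b/4$ and $b\ge C_1L^{-1}\log L$, then*

$$V\ge c\sqrt{b/a}\quad(d=1),\qquad V\ge c\,b\log(b/a)\quad(d=2).$$

*Proof.* We may assume $V\le L$, since otherwise both bounds are immediate. The matrices may be far from normal, so we work with the characteristic polynomial.

*Step 1: finite propagation speed.* The coefficients of $A(q)^l$ are supported on $|y|_\infty\le Rl$. For $l<L$ their squared Frobenius norms sum to at most $V$. By Cauchy–Schwarz, for every complex $q$,

$$\|A(q)^l\|\le(2Rl+1)^{d/2}\,V^{1/2}\,e^{Rl|\operatorname{Im}q|_1}.$$

Taking $l=L-1$ gives $\rho(q)\le\exp(R|\operatorname{Im}q|_1+CL^{-1}\log L)$. Put $\theta_0=1/(20Rd)$. If $C_1$ is large enough, then

$$\rho(q)\le e^{b/10}\le1+b/8\qquad\text{for }q\in\mathbb C^d,\ |q|_\infty\le\theta_0b. \tag{5}$$

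*Step 2: the gap persists at complex wavenumbers.* Let $P(\lambda,q)=\det((1+\lambda)I-A(q))$. By (5), $P$ does not vanish when $\lambda\in[b/2,b]$ and $|q|_\infty\le\theta_0b$.

Fix such a $\lambda$. As a function of one variable $w=e^{iq_\nu}$, $P$ is $w^{-nR}$ times a polynomial of degree at most $2nR$. When $|q|_\infty\le\theta_0b/2$, every root of this polynomial is at distance at least $cb$ from $w$. Hence $|\partial_{q_\nu}P/P|\le C/b$ there. Integrating, for $|q|_\infty\le\theta b$ with $\theta\le\theta_0/2$,

$$|P(\lambda,q)-P(\lambda,0)|\le C\theta\,|P(\lambda,0)|\le C\theta\,\Pi,\qquad \Pi=\prod_j(b+|\lambda_j|),$$

where the $\lambda_j$ are the eigenvalues of $A(0)-I$.

The difference $P(\lambda,q)-P(\lambda,0)$ is a polynomial of degree at most $n$ in $\lambda/b$. All norms on such polynomials are equivalent. So the bound $C\theta\Pi$ extends, with a larger $C$, from $[b/2,b]$ to the disc $|\lambda|\le b$.

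Each $\lambda_j$ has modulus at most $b/4$ or at least $b$. On the circle $|\lambda|=b/2$ we therefore have $|\lambda-\lambda_j|\ge(b+|\lambda_j|)/5$, and so $|P(\lambda,0)|\ge5^{-n}\Pi$. Fix $\theta$ with $C\theta<5^{-n}$. By Rouché's theorem, for all complex $|q|_\infty\le\theta b$, the polynomial $P(\cdot,q)$ has no root on this circle and the same number $p\ge1$ of roots inside it.

*Step 3: some slow mode is weakly damped.* Define

$$f(q)=\frac1{2\pi i}\oint_{|\lambda|=b/2}\log(1+\lambda)\,\frac{\partial_\lambda P(\lambda,q)}{P(\lambda,q)}\,d\lambda .$$

This is the sum of $\log(1+\lambda)$ over the $p$ interior roots. It is holomorphic in $q$, and it satisfies $|f|\le nb$ and $|f(0)|\le2na$. By Cauchy's estimates, its second derivatives are at most $C/b$ for $|q|_\infty\le\theta b/2$.

The kernel is real, so $f(-q)=\overline{f(q)}$ for real $q$. The linear term therefore cancels in

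$$\operatorname{Re}f(q)=\tfrac12\big(f(q)+f(-q)\big)\ge-C\big(a+|q|^2/b\big).$$

Since $\rho(q)^p\ge e^{\operatorname{Re}f(q)}$, we obtain $\rho(q)\ge e^{-C(a+|q|^2/b)}$ for real $|q|\le\theta b/2$.

*Step 4: integration.* Using $\|A(q)^l\|_F\ge\rho(q)^l$ and $a\ge1/L$,

$$V\ge c\int_{|q|\le\theta b/2}\frac{d^dq}{a+|q|^2/b}.$$

For $d=1$, restrict the integral to $|q|\le\theta\sqrt{ab}/2$. For $d=2$, it equals $\pi b\log(1+\theta^2b/(4a))$, which is at least $cb\log(b/a)$. ∎

### A.2 Counting gaps

**Lemma A.2.** *Let $m\le n$, $V\ge1$ and $1/L=t_0\le t_1\le\dots\le t_m=1$. Suppose each interval $(t_j,t_{j+1}/n)$ is either empty or a gap of some kernel with gain at most $V$. Then $V\ge c\,\Phi_m(L)$ for large $L$.*

*Proof.* Let $d=1$. If Lemma A.1 applies to the $j$th interval, then $t_{j+1}/t_j\le CV^2$. If it does not apply, then $t_{j+1}/t_j\le C\log L$. Thus

$$t_{j+1}/t_j\le C\max(V^2,\log L)\qquad\text{for all }j. \tag{6}$$

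These $m$ ratios have product $L$, which proves the claim.

Let $d=2$. Whenever $t_{j+1}\ge L^{-1/2}$, we have $t_{j+1}\log(t_{j+1}/t_j)\le CV$. This follows from Lemma A.1 if $t_{j+1}\ge4nt_j$, and from $V\ge1$ otherwise. With $u=CV+1$, it implies

$$1/t_j\le\exp(u/t_{j+1}).$$

Define the increasing sequence $y_0=1$, $y_{j+1}=e^{uy_j}$. If $y_m<\sqrt L$, induction gives $1/t_{m-j}\le y_j$ for all $j\le m$. Then $L\le y_m$, a contradiction. So $y_m\ge\sqrt L$.

Finally, $w_j=2uy_j$ satisfies $w_{j+1}=2ue^{w_j/2}\le e^{w_j}$, because $2u\le e^u\le e^{w_j/2}$. Since $L\le y_m^2=e^{w_{m-1}}$, we conclude that $\log^{(m)}L\le w_0=2u$. ∎

**Proof of Theorem 1.** Put $m=n-g+1$. Remove $g$ copies of $1$ from the eigenvalues of $A(0)$. Take the distances of the remaining $m-1$ eigenvalues from $1$, clip them to $[1/L,1]$, and order them as $t_1\le\dots\le t_{m-1}$. With $t_0=1/L$ and $t_m=1$, every nonempty $(t_j,t_{j+1})$ is a gap. Lemma A.2 applies. ∎

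**Lower bounds in Theorem 2(a) and (c).** For (c), take $n=2N$ and $g=1$. For (a), the gain of the network is at least that of the transverse kernel (4). This kernel has size $N$, and $A^\perp(0)$ has eigenvalue $1$. The same proof applies with $m=N$. ∎

**Proof of Corollary 3.** For the transverse kernel, (6) bounds each of the $N$ ratios by a constant times $L^{1/N}$. Their product is $L$, so each is also at least a constant times $L^{1/N}$. Hence $t_j$ has order $L^{j/N-1}$. For $0<j<N$ and large $L$, these values lie strictly between $1/L$ and $1$, so no clipping occurred. ∎

### A.3 Nonnegative weights

We use the following Perron–Frobenius facts about a nonnegative matrix $M$ [16].

- A principal submatrix has spectral radius at most $\rho(M)$. If $\rho(M)>0$, some irreducible principal submatrix attains it.
- If $M$ is irreducible, then $\rho(M)$ is a simple eigenvalue with a positive left eigenvector.
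- If $Mu\ge\kappa u$ for a nonzero $u\ge0$, then $\rho(M)\ge\kappa$.

**Lower bound in Theorem 2(b).** Let $A$ be the transverse kernel, which is nonnegative and has size $n=N$. Divide it by $\rho(0)\ge1$, so that $A(0)$ has spectral radius $1$. This does not increase the gain. Restricting to a subset of channels does not increase it either, because all entries of all convolution powers are nonnegative.

We construct numbers $t_j$, starting with $t_0=1/L$. As long as $t_j<1$, we also construct a nonempty set $S_j$ of at most $n/2^j$ channels on which $A(0)$ is irreducible, with spectral radius in $[1-t_j,1]$. The first fact provides $S_0$.

Given $S_j$, let $M$ be the restriction of $A(0)$ to it. Let $\beta$ be the least distance from $1$ of an eigenvalue of $M$ other than $\rho(M)$, with $\beta=\infty$ if $|S_j|=1$. Set

$$t_{j+1}=\min\big(1,\max(t_j,n\beta)\big).$$

Then $(t_j,t_{j+1}/n)$ is empty or is a gap of the restricted kernel. If $t_{j+1}=1$, stop.

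Otherwise, take an eigenvector $f$ for the eigenvalue that defines $\beta$. Its nonzero entries lie on at most $n$ real lines through $0\in\mathbb C$. Some line makes an angle at least $\pi/(2n)$ with all of them. Multiply $f$ by a phase so that this line is the imaginary axis. Then $u=\operatorname{Re}f$ satisfies $|u_\alpha|\ge|f_\alpha|/n$ for every $\alpha$, and hence

$$|(Mu)_\alpha-u_\alpha|\le\beta|f_\alpha|\le n\beta\,|u_\alpha| .$$

The nonzero vector $u$ is orthogonal to the positive left eigenvector, so it takes both signs. Replacing $u$ by $-u$ if necessary, the set $S'=\{\alpha:u_\alpha>0\}$ has at most $|S_j|/2$ elements. For $\alpha\in S'$, dropping the nonpositive terms gives

$$\sum_{\alpha'\in S'}M_{\alpha\alpha'}u_{\alpha'}\ge(Mu)_\alpha\ge(1-t_{j+1})\,u_\alpha .$$

By the third and first facts, $S'$ contains a suitable $S_{j+1}$.

The sets are nonempty and at least halve at each step. The sequence $t_j$ therefore reaches $1$ within $m=1+\lfloor\log_2n\rfloor$ steps. Pad it with ones and apply Lemma A.2. ∎

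## Appendix B. Implementation of the optimal layers

Here we prove the upper bounds in Theorem 2. Constants depend only on $N,k,d$, and $L$ is large.

### B.1 Two matrix estimates

**Lemma B.1.** *Let $0=\gamma_0<\gamma_1\le\dots\le\gamma_{m-1}$, let $J$ be the adjacency matrix of the path on $\{0,\dots,m-1\}$, and let $s$ be real. Every eigenvalue $\mu$ of $\operatorname{diag}(\gamma)-isJ$ satisfies*

$$\operatorname{Re}\mu\ge c_m\min(\gamma_j,s^2/\gamma_j)\qquad\text{for }1\le j<m .$$

*Proof.* For a unit eigenvector $x$, we have $\operatorname{Re}\mu=\sum_\alpha\gamma_\alpha|x_\alpha|^2$ and $|\operatorname{Im}\mu|\le2|s|$. The minimum in the statement is at most $|s|$. We may therefore assume $\operatorname{Re}\mu<|s|$, which gives $|\mu|\le3|s|$. With $x_{-1}=x_m=0$, the eigenvalue equation is

$$(\gamma_\alpha-\mu)x_\alpha=is\,(x_{\alpha-1}+x_{\alpha+1}). \tag{7}$$

Let $p$ be the last index with $\gamma_p\le|s|$, and put $T^2=\sum_{\alpha>p}|x_\alpha|^2$. For $\alpha\le p$, (7) gives $|x_{\alpha-1}|\le4|x_\alpha|+|x_{\alpha+1}|$. Working down from $\alpha=p$ shows that $|x_p|+T\ge2c$ for some $c=c(m)>0$.

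If $T\ge c$, then $\operatorname{Re}\mu\ge c^2|s|$ and we are done. Otherwise $|x_p|\ge c$, so $\operatorname{Re}\mu\ge c^2\gamma_p$. This covers $j\le p$. If $p<m-1$, then (7) at $\alpha=p+1$ gives $|s||x_p|\le5\gamma_{p+1}T$. Hence

$$\operatorname{Re}\mu\ge\gamma_{p+1}T^2\ge\frac{c^2s^2}{25\,\gamma_{p+1}},$$

which covers $j>p$. ∎

**Lemma B.2.** *If an $n\times n$ matrix has $\|M\|\le1$ and $\rho(M)\le1-r$ with $r>0$, then $\|M^l\|\le2e^{-c_nrl}$ for all $l\ge0$.*

*Proof.* Let $B=M^\kappa$ with $\kappa=\lceil r^{-1}\log(4n)\rceil$. Then $\|B\|\le1$ and $\rho(B)\le1/(4n)$. By Cayley–Hamilton, $\|B^n\|\le(1+1/(4n))^n-1<1/2$. Submultiplicativity finishes the proof. ∎

### B.2 The kernels

Set $t_0=1/L$ and $t_m=1$. For $0<j<m$ choose

$$t_j=L^{j/m-1}\quad(d=1),\qquad t_j=(\log^{(j)}L)^{-2}\quad(d=2). \tag{8}$$

We use the real kernel of range one with symbol

$$A(q)=I-\psi(q)I-\Gamma+i\sin(q_1)H,\qquad \psi(q)=\frac1{8d}\sum_{\nu=1}^d(1-\cos q_\nu). \tag{9}$$

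There are two choices of the real symmetric matrices $\Gamma$ and $H$.

- **Signed, of size $m$.** Take $\Gamma=\operatorname{diag}(0,t_1,\dots,t_{m-1})$ and $H=J/(16d)$.
- **Nonnegative, of size $2^{m-1}$.** On $(\mathbb R^2)^{\otimes(m-1)}$, let $P_j$ and $Z_j$ act on the $j$th factor as $\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and $\operatorname{diag}(1,-1)$. Take $\Gamma=\sum_jt_jP_j$ and $H=\frac1{8dm}\sum_jZ_j$.

In both cases $0\preceq\Gamma\preceq I/4$ and $\|H\|\le1/(8d)$, and $A(0)$ has a fixed vector. In the second case all entries of the kernel are nonnegative, and the fixed vector is $(1,\dots,1)$.

Put $Q=\psi I+\Gamma\preceq I/2$ and $s=\sin q_1$. Since $s^2\le16d\,\psi$, we have $2s^2\|H\|^2\le\psi/2$. Therefore

$$|A(q)x|^2\le|x|^2-2\langle x,Qx\rangle+2|Qx|^2+2s^2|Hx|^2\le|x|^2-\tfrac12\langle x,Qx\rangle .$$

Thus $A(q)$ is a contraction. A unit eigenvector $x$ of $A(q)$ is an eigenvector of $\Gamma-isH$, with eigenvalue $\mu$ say, and $\langle x,Qx\rangle=\psi+\operatorname{Re}\mu$.

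In the signed case, Lemma B.1 bounds $\operatorname{Re}\mu$ from below. In the nonnegative case, $\mu$ is a sum of eigenvalues of the $m-1$ factors. In the basis $(1,\pm1)/\sqrt2$, each factor is the $2\times2$ case of Lemma B.1. For both kernels we obtain

$$\rho(q)\le1-c\,r(q),\qquad r(q)=|q|^2+\max_{0<j<m}\min(t_j,q_1^2/t_j), \tag{10}$$

where an empty maximum is zero. Here we used $|s|\ge2|q_1|/\pi$ for $|q_1|\le\pi/2$, and $\psi\ge c$ otherwise.

### B.3 The gain

By Lemma B.2, the gain of (9) is at most $C\int d^dq/(1/L+r(q))$. The region $|q_1|\ge1$ contributes $O(1)$. For $t_j\le|q_1|\le t_{j+1}$,

$$1/L+r(q)\ge c\,\big(t_j+q_1^2/t_{j+1}+q_2^2\big), \tag{11}$$

where $q_2$ is omitted if $d=1$. For $j=0$, this also holds when $|q_1|\le t_0$.

For $d=1$, the $j$th region contributes at most $C\sqrt{t_{j+1}/t_j}=CL^{1/(2m)}$.

For $d=2$, integrating first over $q_2$ bounds the contribution by

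$$C\int_0^{t_{j+1}}\frac{dq_1}{\sqrt{t_j+q_1^2/t_{j+1}}}\le C\sqrt{t_{j+1}}\,\big(1+\log(1/t_j)\big).$$

By (8), this is $O(1)$ for $j<m-1$ and $O(\log^{(m)}L)$ for $j=m-1$. Both kernels therefore have gain at most $C\,\Phi_m(L)$.

### B.4 Realization by equivariant layers

**Class (a).** Take the signed kernel with $m=N$. Conjugate it by an orthogonal matrix so that $A(0)$ fixes $(1,\dots,1)$, which preserves the gain. Set $W_y=A_y/\tanh1$. For a unit vector $e\in\mathbb R^k$, the state with every capsule equal to $e$ is then a vacuum.

The $k-1$ transverse directions each have kernel $A$. The direction $e$ has kernel $\eta A$ with $\eta=\operatorname{sech}^2(1)/\tanh1<1$, so it contributes at most $N/(1-\eta^2)$. The total gain is at most $C\,\Phi_N(L)$.

**Class (b).** Use the nonnegative kernel in the same way, without conjugation. Give the unused channels zero weights and zero state.

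**Class (c).** Take the signed kernel with $m=2N$, acting real-linearly on $\mathbb C^N$. Conjugate it orthogonally so that $A(0)$ fixes $(i,\dots,i)$. Near the orbit of the constant state $(1,\dots,1)$, define componentwise

$$F=\exp\Big(\sum_yA_y\log z_{x+y}\Big),$$

choosing all logarithms close to one another. Adding the same imaginary constant to all logarithms adds it to the exponent. Hence $F$ is well defined and equivariant. Extend it by a smooth invariant cutoff. Its Jacobian at the vacuum is $A$. This completes the proof of Theorem 2. ∎

## Appendix C. The nonlinear network

Here we prove Theorem 4. Constants depend only on $m$. The noise is isotropic, so we may take $\vartheta=0$. Let $L=\lceil\varepsilon^{-3m/2}\rceil$ and $v=L^{1/(2m)}\asymp\varepsilon^{-3/4}$, and take $t_j$ from (8) with $d=1$.

The network is designed so that each cubic error enters a damped direction, with a size proportional to the damping rate of that direction.

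### C.1 Construction

We first define a cycle of $m$ stages on channels labelled by $a\in\{0,1\}^{m-1}$. Write $a^{(j)}$ for $a$ with its $j$th bit flipped. Before noise is added, the output at $(x,a)$ is

$$\sigma\Big[\big(1-\tfrac{t_j}2\big)\phi(z_{x+a_j,\,a})+\tfrac{t_j}2\,\phi(z_{x+a_j,\,a^{(j)}})\Big]\quad\text{in stage }j<m,$$

$$\tfrac\sigma2\big[\phi(z_{x,a})+\phi(z_{x+1,a})\big]\quad\text{in stage }m.$$

To tie the weights, use $m$ groups of $2^{m-1}$ channels, and let group $j$ apply stage $j$ to group $j-1$, cyclically. This network runs $m$ interleaved copies of the cycle, started at different stages. It suffices to study one copy.

### C.2 Linear estimates

The linearized phase updates are

$$T_j=U_j(q)(I-t_jP_j)\quad(j<m),\qquad T_m=\tfrac12(1+e^{iq})I,$$

where $U_j(q)$ acts on the $j$th factor as $\operatorname{diag}(1,e^{iq})$. Each is a stochastic kernel, and each symbol is a Euclidean contraction. Let $A=T_m\cdots T_1$.

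Up to the phase $e^{iq/2}$, the $j$th tensor factor of $A$ has trace $(2-t_j)\cos(q/2)\ge0$ and determinant $1-t_j$. If its eigenvalues are not real, their modulus is $\sqrt{1-t_j}$. If they are real, they satisfy $1-t_j\le\lambda_2\le\lambda_1\le1$ and

$$(1-\lambda_1)(1-\lambda_2)=(2-t_j)\big(1-\cos(q/2)\big),$$

so $1-\lambda_1\ge cq^2/t_j$. Together with $\|T_m\|=\cos(q/2)$, this proves (10) for $A$. By Appendix B.3, the gain of $A$ is at most $Cv$.

By (11) and the arithmetic–geometric mean inequality, $1/L+r(q)\ge c|q|/v$. Lemma B.2 then gives $\|A(q)^l\|\le Ce^{-cl|q|/v}$ for $l\le L$.

Write $\|\cdot\|_1$ for the sum of the absolute values of the entries of a kernel, and let $\nabla$ have symbol $e^{iq}-1$. For $1\le l\le L$, the kernel $\nabla A^l$ has $O(l)$ nonzero entries. By Cauchy–Schwarz and Parseval,

$$\|\nabla A^l\|_1\le C\sqrt l\,\Big(\int q^2e^{-cl|q|/v}\,dq\Big)^{1/2}\le\frac{Cv^{3/2}}l .$$

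Next, $A-A(0)=\nabla E$ for a kernel with $\|E\|_1\le C$, and $\|A(0)^sP_j\|_1\le C(1-t_j)^s$. The identity

$$A^l=A(0)^l+\sum_{s<l}A^s\,(A-A(0))\,A(0)^{l-1-s}$$

therefore yields

$$\sum_{l\le L}\Big(t_j\|A^lP_j\|_1+\|\nabla A^l\|_1\Big)\le Cv^{3/2}\log L . \tag{12}$$

### C.3 Nonlinear terms

Fix a target site and a depth at most $L$. Its backward light cone, including all channels, contains $O(L^2)$ neurons.

**The noise.** At a neuron with value $u+\varepsilon\xi$, define $\nu=\arg(1+\varepsilon\xi/u)$ if $|u|\ge\sigma/2$ and $|\xi|\le\log(1/\varepsilon)$. Otherwise set $\nu=0$. Given the past, the variables $\nu$ in one layer are independent, symmetric and bounded by $C\varepsilon$.

Let $Y$ be the solution of the linearized phase updates driven by $\nu$, started from zero. Each value of $Y$ is a linear combination of the $\nu$, with deterministic coefficients whose squares sum to at most $Cv$. By Azuma's inequality and a union bound, with probability at least $1-CL^2e^{-c\log^2(1/\varepsilon)}\ge1-\varepsilon$,

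$$|\xi|\le\log(1/\varepsilon)\quad\text{and}\quad|Y|\le\varepsilon\sqrt v\,\log(1/\varepsilon)$$

throughout the cone. We work on this event.

**The induction.** Put $\delta=\varepsilon^{3/5}$. We show by induction on depth that every neuron in the cone has modulus at least $\sigma/3$ and phase $|\theta|\le\delta$. This holds initially. If it holds at all earlier depths, the next values have $|u|\ge\sigma/2$, which gives the claim on the modulus.

All incoming activations have modulus at least $\tanh(\sigma/3)\ge1-2\varepsilon^{4m}$. Replacing these moduli by $1$ changes the output phase by $O(\varepsilon^{4m})$. After this replacement, stage $m$ is exactly linear in the phases, since $\arg(e^{i\theta}+e^{i\theta'})=(\theta+\theta')/2$.

Before its shift, stage $j<m$ adds $h_j(\theta_{a^{(j)}}-\theta_a)$ to $\theta_a$, where

$$h_j(w)=\arg\big(1+\tfrac{t_j}2(e^{iw}-1)\big)=\tfrac{t_j}2\,w+O(t_j|w|^3).$$

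The function $h_j$ is odd, so the cubic errors in channels $a$ and $a^{(j)}$ are opposite. The true update is thus

$$\theta_{\rm new}=T_j\theta+\nu+t_jU_jP_jf+O(\varepsilon^{4m}),\qquad\|f\|_\infty\le C\delta^3,$$

with no $f$ term in stage $m$. We set $f=0$ at sites outside the cone, which does not affect the values inside it.

Let $B_j=T_m\cdots T_{j+1}U_j$. The matrix $B_j(0)$ commutes with $P_j$, so $B_jP_j=P_jB_j(0)+\nabla E_j$ with $\|E_j\|_1\le C$. An error from stage $j$, carried through $l$ further full cycles, therefore has size at most

$$C\delta^3\big(t_j\|A^lP_j\|_1+\|\nabla A^l\|_1\big).$$

A final incomplete cycle does not increase supremum norms, and the errors created within it total $O(\delta^3)$. Summing with (12), every phase at the new depth satisfies

$$|\theta|\le\varepsilon\sqrt v\,\log(1/\varepsilon)+C\delta^3v^{3/2}\log L+CL\varepsilon^{4m}.$$

Up to logarithms, these terms have orders $\varepsilon^{5/8}$, $\varepsilon^{27/40}$ and $\varepsilon^{5m/2}$. Each is $o(\delta)$, which closes the induction for small $\varepsilon$. ∎
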